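# Can Sub-sampling Be Beaten? Fairness and Run-by-Run Optimality of BESA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baransi, Maillard and Mannor built the BESA algorithm on a fair comparison of arms. They evaluated it by the percentage of runs on which a competitor, given the same rewards, has lower regret. We ask what it takes to win this contest with two arms, and show that the price is fairness. Call an algorithm fair if, with two identical arms and $n$ of order $\log t$, it leaves one arm with at most $n$ of $t$ pulls with probability $O(n/t)$, on average over horizons. We prove that BESA is fair, with constant 1, for all bounded reward distributions and many others. We then prove that, on typical instances of the corresponding exponential families, no fair algorithm saves more than $O(1)$ pulls over BESA, or beats it with probability tending to one. For Bernoulli arms we also compute the long-run percentages: 0% for KL-UCB, 100% for KL-UCB+, and an explicit intermediate value for Thompson sampling.

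**Keywords:** Multi-armed Bandits, Sub-sampling, Paired Comparisons, Lower Bounds.

## 1 Introduction

In a two-armed bandit problem, a learner repeatedly pulls either an optimal arm $\star$ or an inferior arm $a$, without knowing which is which. Its regret is proportional to the number $N_t$ of pulls of $a$ in the first $t$ rounds. Within an exponential family, Lai and Robbins [12] showed that every uniformly efficient algorithm satisfies

$$\liminf_{t\to\infty}\frac{\mathbb E N_t}{\log t}\ge\frac1\kappa,\qquad \kappa=\mathrm{KL}(\nu_a,\nu_\star),$$

where $\nu_a,\nu_\star$ are the reward distributions. KL-UCB [6], KL-UCB+ [9] and Thompson sampling [11] all attain this bound, so it does not separate them.

When Baransi, Maillard and Mannor [1] introduced BESA, they used a second criterion. They drew all rewards in advance, ran every algorithm on the same table, and reported how often each competitor had the lower regret. This paper is about that row of their tables, labelled "Beat BESA". What does it converge to, and what must an algorithm give up to push it to 100%?

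**Previous Work.** The analysis in [1] is a logarithmic regret bound for two arms. Chan [3] and Baudry, Kaufmann and Maillard [2] obtained the Lai–Robbins constant for algorithms that sub-sample blocks. The latter leave BESA's sampling without replacement open.

Garivier, Ménard and Stoltz [7] proved lower bounds with a remainder of order $\log\log t$. They also derived short-horizon bounds from an algorithm's behaviour on identical arms. Kalvit and Zeevi [10] showed that Thompson sampling can split its pulls very unevenly between such arms, and Fan and Glynn [4] showed that optimized algorithms have heavy-tailed regret.

The closest work on individual runs is also by Fan and Glynn [5]. They show that Gaussian Thompson sampling and UCB obey the same central limit theorem, at scale $\sqrt{\log t}$. We borrow their approach through the waiting times between pulls. Limit laws for the conditional error probability of Thompson sampling appear in [16]. Meng, Chen and Gao [13] use a shared table to reduce the variance of the estimated difference between two algorithms.

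Our lower bound averages a change of measure over the parameter, an idea that Pollak [14] used for sequential tests.

**Contribution.** We compare algorithms run by run, at the scale of $O(1)$ pulls. The main result (Theorem 3) applies to every algorithm. If it starves one of two identical arms with probability $s\,n/t$, then on typical runs it saves at most about $\log(s)/\kappa+O(1)$ pulls over BESA. Theorem 2 shows that BESA itself has $s\le1$ on average. So BESA is optimal among fair algorithms up to a bounded number of pulls, although it does not know the family. We begin with Theorem 1, which gives the long-run outcome of the two-armed Bernoulli contests of [1].

**Setup and Notations.** The *table* consists of independent i.i.d. sequences $X_i\sim\nu_a$ and $Y_i\sim\nu_\star$, the successive rewards of the two arms. Algorithms share the table and use independent internal randomness. We say that $A$ *beats* $B$ at time $t$ if $N^A_t<N^B_t$.

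Throughout, $\nu_\star$ has finite positive variance and is either Gaussian or bounded from below. The other arm belongs to the exponential family through $\nu_\star$:

$$\nu_a(dx)=e^{\theta x-\psi(\theta)}\nu_\star(dx),\qquad\theta\le0 .$$

This covers Bernoulli, Poisson, exponential and equal-variance Gaussian arms, and the tilts of any bounded distribution. We write $\mathbb P_\theta$ for the law of the experiment, so that the arms are identical under $\mathbb P_0$. The means are $\mu_a$ and $\mu_\star$, and $\bar Y_m$ is the average of $Y_1,\dots,Y_m$. Let $F_k$ be the distribution function of $Y_1+\dots+Y_k$, and put

$$S_k=X_1+\dots+X_k,\qquad p_k=F_k(S_k),\qquad L_k=\theta S_k-k\psi(\theta).$$

Under $\mathbb P_\theta$, the log-likelihood ratio $L_k$ is a random walk with drift $\kappa=\kappa(\theta)$. We write $\log_+=\max(\log,0)$ and average over horizons on the logarithmic scale:

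$$\langle u_t\rangle_T=\frac1{\log T}\sum_{t=2}^T\frac{u_t}{t}.$$

## 2 BESA and Its Competitors

Each of the following algorithms first pulls each arm once.

- **BESA** compares the sum of the rewards of the less pulled arm with the sum of a uniformly random subset, of the same size, of the other arm's rewards. It pulls the winner. Ties go to the less pulled arm, or to a fair coin if the counts are equal.
- **BESA°** breaks all ties by a fair coin. This is the version analysed in [1].
- **BESA$_w$**, for $w\in(0,1]$, follows BESA with probability $w$ in each round. Otherwise it pulls an arm with the best empirical mean.
- **Thompson sampling** uses Beta(1,1) priors.
- **KL-UCB** gives an arm with $k$ pulls and empirical mean $x$ the index $\max\{y:k\,\mathrm{kl}(x,y)\le\log t\}$, where kl is the Bernoulli divergence. It pulls an arm of largest index.
- **KL-UCB+** replaces $\log t$ by $\log(t/k)$.

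We consider BESA° and the last three algorithms only for Bernoulli arms.

For all six, given the table and a past with $N_t=k$, arm $a$ is pulled in round $t+1$ with a probability $\pi(k,t)$ determined by the table. Let $U_{k,m}$ be the fraction of $k$-subsets $I$ of $\{1,\dots,m\}$ with $Y(I):=\sum_{i\in I}Y_i\le S_k$. For BESA,

$$\pi(k,t)=U_{k,t-k}\quad(t>2k),\qquad\text{and}\qquad\mathbb E[U_{k,m}\mid X]=p_k. \tag{1}$$

## 3 The Percentages in the Long Run

In this section the arms are Bernoulli, with $0<\mu_a<\mu_\star<1$. Put $r=\frac{\mu_a(1-\mu_\star)}{\mu_\star(1-\mu_a)}$. We assign a *speed* to each of the four randomized algorithms.

| | BESA | BESA° | Thompson sampling | BESA$_w$ |
|---|---|---|---|---|
| Speed | $1$ | $1-\frac12(1-r)$ | $1-\mu_\star(1-r)$ | $w$ |

Let $\xi_i,\xi_i'$ be standard exponential variables, independent of each other and of the walk $L$. Define

$$R=\sum_{i\ge0}\xi_ie^{-L_i},\qquad R'=\sum_{i\ge0}\xi'_ie^{-L_i},\qquad \beta(\rho)=\frac1\kappa\,\mathbb E\log_+\frac{R}{\max(R-\xi_0,\ \rho R')}.$$

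**Theorem 1.** *Let $A$ and $B$ be two of these four algorithms, and let $\rho$ be the speed of $A$ divided by that of $B$. Almost surely, as $T\to\infty$,*

$$\big\langle\mathbb 1\{A\text{ beats }B\text{ at }t\}\big\rangle_T\to\beta(\rho),\qquad \big\langle N^B_t-N^A_t\big\rangle_T\to\frac{\log(1/\rho)}\kappa .$$

*The function $\beta:(0,\infty)\to(0,1)$ is strictly decreasing. If $A$ is instead KL-UCB, the first limit is $0$. If $A$ is KL-UCB+, it is $1$.*

By bounded convergence, the averaged winning probabilities have the same limits. Since $A$ wins with frequency $\beta(\rho)$ and loses with frequency $\beta(1/\rho)$, the slower algorithm has the advantage. Thus Thompson sampling wins against BESA more often than it loses, on every instance. The tie-breaking rule can reverse this: BESA° has the advantage over Thompson sampling exactly when $\mu_\star<1/2$.

For the first scenario of [1], with means $0.9$ and $0.8$, we obtain the following.

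| Beat BESA | KL-UCB | KL-UCB+ | Thompson sampling |
|---|---|---|---|
| Reported in [1] at $t=20{,}000$ | 1.82% | 41.6% | 58.28% |
| Long-run value | 0% | 100% | $\beta(1/2)$ |

The limits should not be read as predictions at that horizon. The first two are driven by a term $\frac12\log\log t$, which is then only about $1.1$.

## 4 Intuition

This section is heuristic and is not used in the proofs.

**What does BESA do?** By (1), it pulls the trailing arm with probability close to $p_k$. This is the p-value of the hypothesis that the arm is as good as the leader. For an inferior arm, $p_k\approx k^{-1/2}e^{-L_k}$. By time $t$ the arm has been pulled until $p_k\approx1/t$, that is, until $L_k$ reaches

$$b_t=\log t-\tfrac12\log\log t .$$

For identical arms, $p_k$ is roughly uniform. Each waiting time then exceeds $t$ with probability about $1/t$, and an arm is left with at most $n$ pulls with probability about $n/t$.

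**Why is it hard to beat?** Suppose an algorithm leaves the inferior arm when $L_k$ reaches $h$. The histories typical of $\theta$ also occur under $\mathbb P_0$, with probability about $e^{-h}$. With about $\log t$ samples, there are about $\sqrt{\log t}$ distinguishable values of $\theta$. So the algorithm starves an identical arm with probability at least about $e^{-h}\sqrt{\log t}$. Keeping this of order $(\log t)/t$ forces $h\ge b_t-O(1)$, which is where BESA stops.

## 5 The Price of Beating BESA

**Definition 1.** *For $c>0$, the* starvation ratio *and the* starvation index *of an algorithm $A$ at $\nu_\star$ are*

$$s_t(A,c)=\frac{t}{c\log t}\,\mathbb P_0\big(N^A_t\le c\log t\big),\qquad \Lambda(A)=\sup_{c>0}\ \limsup_{T\to\infty}\ \langle s_t(A,c)\rangle_T .$$

*We call $A$* fair *at $\nu_\star$ if $\Lambda(A)<\infty$.*

For example, if $N_t$ were uniform on $\{1,\dots,t\}$ under $\mathbb P_0$, the index would be 1. An algorithm that abandons arm $a$ forever with positive probability has infinite index.

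**Theorem 2.** *We have $\Lambda(\mathrm{BESA})\le1$ and $\Lambda(\mathrm{BESA}_w)\le1/w$. If $\nu_\star$ is Bernoulli, KL-UCB has index at most $1$ and Thompson sampling has index at most $1/(1-\mu_\star)$.*

Now fix a compact set $J\subset(-\infty,0)$ of positive Lebesgue measure and a number $c>1/\min_J\kappa$. Under $\mathbb P_J$, the parameter $\theta$ is drawn uniformly from $J$.

**Theorem 3.** *Let $B$ denote BESA.*

*(i) For every $\varepsilon>0$ there are $d$ and $t_0$ such that, for every $t\ge t_0$ and every algorithm $A$,*

$$\mathbb P_J\left(N^B_t-N^A_t>d+(1+\varepsilon)\frac{\log_+s_t(A,c)}{\kappa(\theta)}\right)\le\varepsilon .$$

*(ii) For every $s\ge1$ there are $\eta>0$ and $t_0$ such that, for every $t\ge t_0$ and every algorithm $A$ with $s_t(A,c)\le s$,*

$$\mathbb P_J(A\text{ beats }B\text{ at }t)\le1-\eta .$$

**Corollary 1.** *Let $A$ be fair at $\nu_\star$ and let $B$ denote BESA. For every sequence $d_t\to\infty$,*

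$$\big\langle\mathbb P_J(N^B_t-N^A_t>d_t)\big\rangle_T\to0,\qquad\limsup_{T\to\infty}\big\langle\mathbb P_J(A\text{ beats }B\text{ at }t)\big\rangle_T<1 .$$

*The set of $\theta<0$ at which $A$ beats BESA with probability tending to one is Lebesgue null. KL-UCB+ is not fair at any Bernoulli distribution.*

*Remark 1.* The competitor in Theorem 3 may know $t$, $\nu_\star$, $J$ and even which arm is optimal. BESA uses none of these.

*Remark 2.* BESA$_w$ has index at most $1/w$, and on Bernoulli arms it saves $\log(1/w)/\kappa$ pulls over BESA on average. This is the rate of exchange that appears in (i).

The full proofs are in the appendix. The main difficulty in Theorem 2 is that the p-values that matter are of order $1/t$, while the leader holds only about $t/k$ disjoint sub-samples. The analyses in [1, 2] count disjoint sub-samples, which would lose a factor $k$ here. The following lemma uses all sub-samples.

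**Lemma 1 (Overlapping sub-samples).** *For all $c>0$ and $\varepsilon\in(0,1)$,*

$$\sum_{1\le k\le c\log t}\mathbb P_0\big(U_{k,t-k}<(1-\varepsilon)p_k\big)=O(1/t).$$

## 6 Discussion and Conclusion

BESA can be beaten on almost all runs, and KL-UCB+ does so in the long run. Any algorithm that achieves this on a set of instances of positive measure has infinite starvation index. Among fair algorithms, BESA is within a bounded number of pulls of any competitor.

The results concern typical runs, and do not by themselves bound the expected regret. Theorem 3 averages over the inferior arm, while Theorems 1 and 2 average over horizons. We have not determined the best constant $d$, and we have not treated more than two arms.

## References

[1] Baransi, A., Maillard, O.-A., Mannor, S.: Sub-sampling for multi-armed bandits. ECML PKDD, 115–131 (2014)

[2] Baudry, D., Kaufmann, E., Maillard, O.-A.: Sub-sampling for efficient non-parametric bandit exploration. NeurIPS (2020)

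[3] Chan, H.P.: The multi-armed bandit problem: an efficient nonparametric solution. Ann. Statist. 48, 346–373 (2020)

[4] Fan, L., Glynn, P.W.: The fragility of optimized bandit algorithms. arXiv:2109.13595

[5] Fan, L., Glynn, P.W.: The typical behavior of bandit algorithms. arXiv:2210.05660

[6] Garivier, A., Cappé, O.: The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT (2011)

[7] Garivier, A., Ménard, P., Stoltz, G.: Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res. 44 (2019)

[8] Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)

[9] Honda, J.: A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839

[10] Kalvit, A., Zeevi, A.: A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS (2021)

[11] Kaufmann, E., Korda, N., Munos, R.: Thompson sampling: an asymptotically optimal finite-time analysis. ALT (2012)

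[12] Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6, 4–22 (1985)

[13] Meng, H., Chen, N., Gao, X.: Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919

[14] Pollak, M.: Optimality and almost optimality of mixture stopping rules. Ann. Statist. 6, 910–916 (1978)

[15] Riordan, O., Warnke, L.: The Janson inequalities for general up-sets. Random Structures Algorithms 46 (2015)

[16] Limit laws for Beta-Bernoulli multi-armed bandits with Thompson sampling. arXiv:2612.47415

## A Preliminaries

For Bernoulli arms, let $f_k$ be the mass of $\mathrm{Bin}(k,\mu_\star)$ at $S_k$. After $j$ successes in $n$ pulls, a Thompson draw $\vartheta$ satisfies $\mathbb P(\vartheta>x)=\mathbb P(\mathrm{Bin}(n+1,x)\le j)$. Hoeffding's inequality therefore gives

$$\mathbb P(|\vartheta-j/n|\ge u)\le2e^{-2nu^2}. \tag{2}$$

**Lemma 2.** *Let the arms be Bernoulli and put $m=t-k$. As $m\to\infty$, uniformly over $k\le(2m)^{1/6}$ and over tables with $|\bar Y_m-\mu_\star|\le m^{-0.4}$,*

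$$\pi(k,t)=(1+o(1))(p_k-\lambda f_k),$$

*where $\lambda=0$ for BESA, $\lambda=\frac12$ for BESA° and $\lambda=\mu_\star$ for Thompson sampling.*

*Proof.* Each of the $k$ draws without replacement has conditional success probability $\mu_\star+O(m^{-0.4}+k/m)=\mu_\star+o(1/k)$. So every outcome has its i.i.d. probability up to a factor $1+o(1)$. This settles the first two cases.

By (2), the Thompson draw of $\star$ is within $2m^{-0.4}$ of $\mu_\star$, except with probability at most $2e^{-2m^{0.2}}=o((1-\mu_\star)^{k+1})$. Hence $\pi(k,t)$ is equivalent to the mass that $\mathrm{Bin}(k+1,\mu_\star)$ gives to $[0,S_k]$. That mass is $p_k-\mu_\star f_k$. ∎

**Lemma 3.** *Let $\theta<0$. For every algorithm of Section 2, almost surely $N_t\to\infty$ and $N_t/t\to0$. Also, $\sup_{m\ge k}U_{k,m}\to0$ almost surely as $k\to\infty$.*

*Proof.* Suppose an arm is pulled only finitely often. Then its probability of being pulled has a positive lower limit:

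- For the BESA variants, this follows from the strong law for U-statistics. The limit is almost surely positive because $\nu_a$ and $\nu_\star$ are equivalent.
- For Thompson sampling, this arm's posterior has full support, while the other concentrates at a point below 1.
- For the index algorithms, this arm's index tends to 1, while the other tends to a mean below 1.

By the conditional Borel–Cantelli lemma, both counts therefore tend to infinity.

The empirical means and variances converge. The mean of a sub-sample of size $j$ has conditional variance at most the empirical variance divided by $j$. Chebyshev's inequality gives the claim on $U_{k,m}$.

Fix $\varepsilon>0$. Along rounds with $N_t\ge\varepsilon t$, we have $\pi(N_t,t)\to0$. This follows from the same variance bound, from (2), or from the convergence of the index of $a$ to $\mu_a$, according to the algorithm. By the martingale strong law, such rounds produce $o(t)$ pulls of $a$. Hence $N_t\le\varepsilon t+o(t)$. ∎

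## B Proof of Theorem 1

All estimates below hold almost surely for large indices, with constants that may be random. In particular, $|S_k/k-\mu_a|\le k^{-0.4}$ and $|\bar Y_m-\mu_\star|\le m^{-0.4}$. Let $W_k$ be the round of the $k$-th pull of $a$. Lemma 3 gives $W_k>2k$. Put $\ell_k=L_k-L_{k-1}$ and $G_k=k\,\mathrm{kl}(S_k/k,\mu_\star)\sim\kappa k$.

**Step 1: the p-values.** The ratio of the binomial masses at $j-1$ and $j$ is $\frac{j(1-\mu_\star)}{(k-j+1)\mu_\star}$. It increases with $j$ and tends to $r<1$ for $j=S_k-O(1)$. Together with Stirling's formula, this gives

$$p_k\sim\frac{f_k}{1-r}\asymp k^{-1/2}e^{-G_k}. \tag{3}$$

The ratio $f_k/f_{k-1}$ is $k\mu_\star/S_k$ if $X_k=1$, and $k(1-\mu_\star)/(k-S_k)$ otherwise. In both cases it equals $e^{-\ell_k}(1+O(k^{-0.4}))$. Hence $p_k/p_j\sim e^{L_j-L_k}$ uniformly for $k-k^{1/4}\le j\le k$.

For smaller $j\ge1$, Hoeffding's inequality and Borel–Cantelli give $L_k-L_j\ge\kappa(k-j)/2$. Also $\log(p_k/p_j)\le L_j-L_k+O((k-j)^{0.6})$. So both $p_k/p_j$ and $e^{L_j-L_k}$ are at most $e^{-\kappa k^{1/4}/4}$.

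Consequently, for positive weights with $j^{-2}\le x_j\le j$ for large $j$,

$$p_k\sum_{j=1}^k\frac{x_j}{p_j}\ \sim\sum_{k-k^{1/4}\le j\le k}x_je^{L_j-L_k}\ \sim\ \sum_{j=1}^kx_je^{L_j-L_k}. \tag{4}$$

**Step 2: the waiting times.** Consider an algorithm of speed $w$. Given the table, its run can be generated from independent standard exponentials $\xi_k$ by

$$W_{k+1}=1+\min\Big\{t\ge W_k:\ \sum_{u=W_k}^t-\log(1-\pi(k,u))\ge\xi_k\Big\}.$$

Borel–Cantelli gives $k^{-2}\le\xi_k\le k$.

For $u>2k$, arm $\star$ has the better empirical mean. Moreover, $\pi(k,u)$ is exponentially small in $k$, uniformly in such $u$. This follows from (2), or from Hoeffding's inequality for sampling without replacement [8]. So the rounds $u<k^6$ contribute $o(\xi_k)$ to the sum, and their number is $o(\xi_k/p_k)$.

For $u\ge k^6$, Lemma 2 and (3) give $\pi(k,u)\sim wp_k$ uniformly. Therefore $W_{k+1}-W_k\sim\xi_k/(wp_k)$, which tends to infinity.

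Extend $(\ell_j,\xi_j)$ to an i.i.d. sequence indexed by $\mathbb Z$, and put $R_k=\sum_{j\le k}\xi_je^{L_j-L_k}$. The terms $j\le0$ sum to $e^{-L_k}R_0=o(\xi_k)$. Using (4) and $R_k-\xi_k=e^{-\ell_k}R_{k-1}$, we obtain

$$W_{k+1}\sim\frac{R_k}{wp_k},\qquad W_k\sim\frac{R_k-\xi_k}{wp_k}. \tag{5}$$

Use $R_k$ for $A$, and use $R'_k$, built from independent exponentials, for $B$. The sequence $(R_k,R'_k,\xi_k)$ is stationary and ergodic, with the marginal law of $(R,R',\xi_0)$.

We have $R\ge\xi_0$, and $\mathbb E\sqrt R<\infty$ because $\mathbb E e^{-\ell_1/2}<1$. So $\log R$ is integrable. It follows that $\log W_k\sim\kappa k$ and $N_T\sim(\log T)/\kappa$.

**Step 3: two randomized algorithms.** The rounds with $N^A_t=k<N^B_t$ form the interval $[\max(W^A_k,W^B_{k+1}),W^A_{k+1})$. By (5), the sum of $1/t$ over this interval is

$$\log_+\frac{R_k}{\max(R_k-\xi_k,\ \rho R'_k)}+o(1).$$

The main term is at most $\log R_k-\log R_{k-1}+\ell_k$, which has mean $\kappa$. Summing over $k\le N^A_T$ and applying the ergodic theorem gives the limit $\beta(\rho)$, and shows that $0\le\beta\le1$.

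Given the walk and the $\xi_i$, the variable $R'$ gives positive probability to every open subinterval of $(0,\infty)$. So $\rho R'\in(R-\xi_0,R)$ with positive probability. Hence $\beta$ is strictly decreasing, and therefore takes values in $(0,1)$.

For the mean difference,

$$\sum_{t\le T}\frac{N^B_t-N^A_t}t=\sum_k\log\frac{\min(W^A_k,T)}{\min(W^B_k,T)}+O(1).$$

Fix $\varepsilon>0$. For $k\le(1-\varepsilon)(\log T)/\kappa$, the term equals $\log(R_{k-1}/(\rho R'_{k-1}))+o(1)$. For $k\ge(1+\varepsilon)(\log T)/\kappa$, it vanishes. In between, its absolute value is at most $|\log(W^A_k/W^B_k)|$. Apply the ergodic theorem, use $\mathbb E\log R=\mathbb E\log R'$, and let $\varepsilon\to0$.

**Step 4: KL-UCB.** If $N_t=k$ and $t\ge2e^{G_k}$, the index $y$ of $\star$ is $\mu_\star+o(1/k)$. Then $k\,\mathrm{kl}(S_k/k,y)=G_k+o(1)<\log t$, so $a$ is pulled. Hence $W^A_{k+1}-W^A_k\le3e^{G_k}$. By (3), and (4) with $x_j=j^{-1/2}$,

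$$W^A_{k+1}\le\frac{CQ_k}{\sqrt k\,p_k},\qquad Q_k=\sum_{j\le k}e^{L_j-L_k}.$$

As for $R$, the variable $\log Q_k$ is integrable.

The sum of $1/t$ over the rounds with $N^A_t=k<N^B_t$ is thus at most $\log_+(C'Q_k/(\sqrt kR'_k))+o(1)$. For every constant $K$, the Cesàro means of this sequence have upper limit at most $\mathbb E\log_+(Q_0/(KR'_0))$. Letting $K\to\infty$ shows that they tend to 0. Only $k<N^B_T=O(\log T)$ contribute, so the limit is 0.

**Step 5: KL-UCB+.** A pull of $a$ when $N_t=k$ requires

$$k\,\mathrm{kl}(S_k/k,\bar Y_{t-k})\le\log(t/k).$$

The left side is at least $\kappa k/2$, so $t\ge e^{\kappa k/2}$. Then $\bar Y_{t-k}=\mu_\star+o(1/k)$, and the left side is $G_k+o(1)$. Hence $W^A_{k+1}\ge ke^{G_k}/2$. By (3) and $p_{k-1}\asymp p_k$, we get $W^A_k\ge\sqrt k/(Cp_k)$.

The rounds with $N^B_t=k\le N^A_t$ lie in $[W^A_k,W^B_{k+1})$. The sum of $1/t$ over them is at most $\log_+(C'R'_k/\sqrt k)+o(1)$. As in Step 4, the rounds at which $A$ fails to beat $B$ have logarithmic density 0. ∎

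## C Proof of Theorem 2

Under $\mathbb P_0$, the sum $S_k$ has distribution function $F_k$. Hence

$$\mathbb P_0(p_k\le u)\le u,\qquad\mathbb E_0e^{-xp_k}\le1/x\qquad(u,x>0). \tag{6}$$

We use the following form of Janson's inequality [15, Theorem 1]. Let $E_1,\dots,E_M$ be decreasing events of independent real variables, and let $Z$ count those that occur. Let $\Sigma$ be the sum of $\mathbb P(E_i\cap E_j)$ over ordered pairs with $i=j$ or with $E_i,E_j$ dependent. Then, for $\varepsilon\in(0,1)$,

$$\mathbb P\big(Z\le(1-\varepsilon)\mathbb EZ\big)\le\exp\big(-\varepsilon^2(\mathbb EZ)^2/(2\Sigma)\big). \tag{7}$$

**Proof of Lemma 1.** For $k$-sets $I,I'$ that share exactly one element, put $q_k(x)=\mathbb P(Y(I')\le x\mid Y(I)\le x)$. We first show that there are constants $K,D$ such that

$$0<F_k(x)<k^{-D}\quad\Longrightarrow\quad q_k(x)\le Kk^{-4}. \tag{8}$$

By enlarging $K$, it suffices to treat large $k$.

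*Gaussian case.* Write $F_k(x)=\Phi(-z)$ with $z>0$, where $\Phi$ is the standard normal distribution function. The two standardized sums add up to a Gaussian of variance at most 3. So both are at most $-z$ with probability at most $e^{-2z^2/3}\le K\Phi(-z)^{5/4}$. This gives (8) with $D=16$.

*Case bounded from below.* Translate so that $Y_1\ge0$. Dropping the common term gives $q_k(x)\le F_{k-1}(x)$. Put $v=\mathbb EY_1^2$ and $x_k=(k-1)\mu_\star-\sqrt{8vk\log k}$. Since $\mathbb Ee^{-uY_1}\le e^{-u\mu_\star+u^2v/2}$ for $u\ge0$, Chernoff's bound gives $F_{k-1}(x_k)\le k^{-4}$.

Now split $k$ rewards into $j=\lceil\log k\rceil$ blocks of nearly equal size. For a suitable constant $C$, their total is at most $x_k$ whenever every block sum falls $C\sqrt{k/j}$ below its mean. By the central limit theorem, each block does so with probability bounded away from 0. Hence $F_k(x_k)\ge k^{-D}$ for some $D$. Then $F_k(x)<k^{-D}$ forces $x<x_k$, which proves (8).

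Next, condition on $X$, put $m=t-k$, and apply (7) to the events $\{Y(I)\le S_k\}$. Two independent uniform $k$-subsets share exactly one element with probability at most $k^2/m$. They share two or more with probability at most $k^4/m^2$. Therefore

$$\mathbb P_0\big(U_{k,m}<(1-\varepsilon)p_k\mid X\big)\le\exp\left(-\frac{\varepsilon^2mp_k}{2\,(k^2q_k(S_k)+k^4/m)}\right).$$

If $p_k\ge k^{-D}$, this is $O(t^{-2})$ uniformly in $k\le c\log t$. Otherwise, for large $t$, (8) bounds it by $\exp(-\varepsilon^2mk^2p_k/(2K+2))$. By (6), this bound has expectation $O(1/(tk^2))$. Summing over $k$ completes the proof. ∎

**Lemma 4.** *Let $w\in(0,1]$. If $\sum_{1\le k\le c\log t}\mathbb P_0(\pi(k,t)<wp_k)=O(1/t)$ for every $c>0$, then $\Lambda\le1/w$.*

*Proof.* Fix $c>0$ and $\gamma\in(1,2]$, and put $n=c\gamma\log T$. Call round $t$ *good* if $\pi(N_t,t)\ge wp_{N_t}$. By hypothesis, the expected number of rounds $t\in[T/2,T^\gamma]$ that have $N_t\le n$ and are not good is $O(\log T)$.

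Each good round with $N_t=k$ ends the stay at $k$ with probability at least $wp_k$. So, given the table and any initial part of the run, the expected number of such rounds remaining up to time $T^\gamma$ is at most

$$w^{-1}\min(1/p_k,\ T^\gamma). \tag{9}$$

By (6), the expectation of (9) is $O(\log T)$. Hence $\sum_{T/2\le t\le T}\mathbb P_0(N_t\le n)=O(\log^2T)$. Since $N_t$ is nondecreasing, the event $H=\{N_{\lfloor T\rfloor}\le n\}$ has probability $O(\log^2T/T)$.

Rounds $t>T$ with $N_t\le n$ occur only on $H$. By (6),

$$\mathbb E_0\big[\mathbb 1_H\min(1/p_k,T^\gamma)\big]\le\int_0^{T^\gamma}\min\big(\mathbb P_0(H),1/x\big)\,dx\le(\gamma-1)\log T+O(\log\log T).$$

Apply (9) from time $\lfloor T\rfloor$, sum over $k\le n$, and add the rounds that are not good. This gives

$$\sum_{T<t\le T^\gamma}\frac{s_t}t\le\frac1{c\log T}\sum_{T<t\le T^\gamma}\mathbb P_0(N_t\le n)\le\Big(\frac\gamma w+o(1)\Big)(\gamma-1)\log T .$$

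Summing over the windows with endpoints $2^{\gamma^j}$ yields $\limsup_T\langle s_t\rangle_T\le\gamma^2/w$. Let $\gamma\downarrow1$. ∎

**Conclusion.** For BESA$_w$, including $w=1$, we have $\pi(k,t)\ge wU_{k,t-k}$ when $t>2k$. Lemmas 1 and 4 give $\Lambda\le1/((1-\varepsilon)w)$ for every $\varepsilon\in(0,1)$.

For Thompson sampling, $p_k-\mu_\star f_k\ge(1-\mu_\star)p_k$. By Lemma 2 and Hoeffding's inequality, Lemma 4 applies with every $w<1-\mu_\star$.

For KL-UCB, put $\mu'=\mu_\star+t^{-1/3}$ and let $N_t=k\le c\log t$. By the inequalities of Hoeffding and Pinsker, the index of $\star$ is below $\mu'$ outside an event of probability $O(t^{-2})$. If $a$ is then not pulled, we have $S_k/k<\mu'$ and $k\,\mathrm{kl}(S_k/k,\mu')>\log t$.

For rewards of mean $\mu'$, this event has probability at most $1/t$ by Chernoff's bound. The likelihood ratio on $k$ rewards is $1+o(1)$, so its $\mathbb P_0$-probability is at most $(1+o(1))/t$. Rounds in which $a$ is not pulled therefore contribute at most $1+o(1)$ to $s_t$. Rounds in which it is pulled contribute at most $\sum_{k\le c\log T}1/k=o(\log T)$ to $\sum_{t\le T}s_t/t$. Hence $\Lambda\le1$. ∎

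## D Proof of Theorem 3 and Corollary 1

Let $\sigma(h)=\min\{k\ge0:L_k\ge h\}$ and $b_t=\log t-\frac12\log\log t$. By the strong law, $\sigma(h)/h\to1/\kappa(\theta)$ almost surely. In this section, the constants $C$ and the $o(1)$ terms do not depend on $A$.

**Lemma 5 (No algorithm stops much earlier).** *There is a constant $C$ with the following property. Fix $x\ge0$ and $\delta>0$, and put $h=b_t-x-(1+\delta)\log_+s_t(A,c)$. Then*

$$\mathbb P_J\big(N^A_t<\sigma(h)\big)\le Ce^{-x}+o(1).$$

*Proof.* Write $N=N^A_t$ and $s=\max(s_t(A,c),1)$. Put $n=c\log t$ and $n_0=(\log t)/(4\max_J\kappa)$, so that $\mathbb P_0(N\le n)\le sn/t$.

By the strong law, with $\mathbb P_J$-probability $1-o(1)$ we have both $\sigma(b_t)\le n$ and $\max_{k\le n_0}L_k\le\frac12\log t$. On this event, $N<\sigma(h)$ implies $N\le n$ and $L_N<h$. On the history of the first $t$ rounds, $\mathbb P_\theta$ has density $e^{L_N(\theta)}$ with respect to $\mathbb P_0$.

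The case $N\le n_0$ therefore has probability at most

$$\min(e^h,\sqrt t)\,\frac{sn}t\le c\min\Big(s^{-\delta}\sqrt{\log t},\ \frac{s\log t}{\sqrt t}\Big).$$

This is $o(1)$ uniformly in $s$: use the first term if $s\ge t^{1/4}$, and the second otherwise.

For $N>n_0$, let $v>0$ be the minimum of $\psi''$ on the convex hull of $J$. On that hull, $\theta\mapsto L_N(\theta)$ has second derivative at most $-n_0v$. The set $\{L_N<h\}$ splits into at most two intervals on which $L_N$ is monotone. On each of them,

$$L_N(\theta)\le h-n_0v(\theta-\theta_0)^2/2,$$

where $\theta_0$ is the endpoint at which $L_N$ is largest. Hence

$$\int_Je^{L_N(\theta)}\,\mathbb 1\{L_N(\theta)<h\}\,d\theta\le e^h\sqrt{\frac{2\pi}{n_0v}} .$$

By Fubini's theorem,

$$\mathbb P_J(n_0<N\le n,\ L_N<h)\le\frac{e^h}{|J|}\sqrt{\frac{2\pi}{n_0v}}\cdot\frac{sn}t\le Ce^{-x}.\qquad∎$$

**Lemma 6 (BESA does not stop much later).** *There is a constant $C$ with the following property. Fix $y\in\mathbb R$, and put $k=\sigma(b_t+y)$ and $Z_t=\sum_{m=k}^tU_{k,m}$. Then, for all $z>0$,*

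$$\limsup_{t\to\infty}\mathbb P_J(Z_t>z)\le\frac{Ce^{-y}}z,\qquad \mathbb P_J(N^B_t\le k\mid\theta,\text{table})\ge e^{-2Z_t}-\zeta_t,$$

*where $\zeta_t\in[0,1]$ tends to 0 in probability.*

*Proof.* Let $L'$ be an independent copy of $L$. Since $L_j$ is a decreasing affine function of $S_j$, a change of measure gives

$$p_j=\mathbb E_\theta\big[e^{-L'_j}\,\mathbb 1\{L'_j\ge L_j\}\ \big|\ X\big].$$

By the Berry–Esseen theorem, $L'_j$ falls in any unit interval with probability $O(j^{-1/2})$, uniformly over $\theta\in J$. Summing over the unit intervals above $L_j$ gives $p_j\le C'j^{-1/2}e^{-L_j}$.

The index $k$ depends only on $(\theta,X)$. So, by (1),

$$\mathbb E[Z_t\mid\theta,X]\le tp_k\le C'e^{-y}\sqrt{(\log t)/k}.$$

Since $(\log t)/k\to\kappa(\theta)$, the first claim follows from the conditional Markov inequality and bounded convergence.

By Lemma 3, with probability tending to one, $N^B_{2k}<k$ and $\sup_{m\ge k}U_{k,m}\le\frac12$. On this event, the $k$-th pull of $a$ comes after round $2k$. By (1), the conditional probability that no further pull of $a$ occurs by time $t$ is then at least $\prod_{m=k}^t(1-U_{k,m})\ge e^{-2Z_t}$. ∎

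**Proof of Theorem 3 (i).** Choose $\delta>0$ with $(1+\delta)^2\le1+\varepsilon$. By Lemma 5, we can choose $x$ so that $N^A_t\ge\sigma(h)$ with probability at least $1-\varepsilon/3$ for large $t$. By Lemma 6,

$$\limsup_{t\to\infty}\mathbb P_J\big(N^B_t>\sigma(b_t+y)\big)\le2z+Ce^{-y}/z .$$

Choose $z$, and then $y\ge0$, to make this less than $\varepsilon/3$.

Outside these two exceptional events, $N^B_t-N^A_t\le\sigma(b_t+y)-\sigma(h)$. Given $\theta$, the strong Markov property shows that the right side is stochastically dominated by $\sigma(u)$, where

$$u=x+y+(1+\delta)\log_+s_t(A,c).$$

The variable $M=\sup_{u'\ge0}\big(\sigma(u')-(1+\delta)u'/\kappa(\theta)\big)$ is almost surely finite. Choose $d_0$ with $\mathbb P_J(M>d_0)\le\varepsilon/3$. Then (i) holds with $d=d_0+(1+\delta)(x+y)/\min_J\kappa$. ∎

**Proof of Theorem 3 (ii).** Apply Lemma 5 with $\delta=1$ and with $x$ such that $Ce^{-x}<1/4$. Put $y=-x-2\log s$ and $k=\sigma(b_t+y)$. For large $t$, we have $\mathbb P_J(N^A_t\ge k)\ge3/4$. By Lemma 6, choose $z$ so that $\mathbb P_J(Z_t\le z)\ge3/4$ for large $t$.

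The two algorithms are independent given $\theta$ and the table. Hence

$$\mathbb P_J(N^B_t\le k\le N^A_t)\ge e^{-2z}\,\mathbb P_J(N^A_t\ge k,\ Z_t\le z)-o(1)\ge\tfrac12e^{-2z}-o(1).$$

Take $\eta=e^{-2z}/4$. ∎

**Proof of Corollary 1.** By Markov's inequality, the horizons with $s_t(A,c)>s$ have upper logarithmic density at most $\Lambda(A)/s$.

By (i), the first average has upper limit at most $\varepsilon+\Lambda(A)/s$ for all $\varepsilon$ and $s$, so it tends to 0. By (ii) with $s=2\Lambda(A)+1$, the second average has upper limit at most $1-\eta/2$.

Suppose that $\langle\mathbb P_\theta(A\text{ beats }B\text{ at }t)\rangle_T\to1$ on a set of $\theta$ of positive measure. Choose $J$ inside that set. Bounded convergence then contradicts the bound just proved, so the set is null. By Theorem 1, KL-UCB+ has this limit at every $\theta<0$, so it is not fair. ∎
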